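# Tight bicriteria lower bounds for maximum feasible subsystems with 0/1-coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the problem MRFS we are given constraints $\ell_i\le a_i^Tx\le u_i$, with $a_i\in\{0,1\}^n$ and with the nonzero $\ell_i$ in $[1,L]$. We look for a vector $x\ge0$ that satisfies as many of them as possible. Elbassioni, Raman, Ray and Sitters showed that if the upper bounds may be exceeded by a factor $\beta$, then giving all variables the same value achieves the ratio $\log_\beta(nL)+2$. We prove the following.

1. This ratio is optimal, **including its leading constant**, if $L\to\infty$, $L\le\exp(n^\gamma)$ and $\beta\ge1+n^{-c}$, for any fixed $\gamma<1$ and $c$. For bounded $L\ge2$ it is asymptotically optimal within a factor 7. We assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ when $\gamma$ is below an absolute constant, and $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$ in general. The statement is false for $\gamma>1$.

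2. If no violation is allowed and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then systems of $m$ constraints cannot be approximated within $m^{1-\delta}$, for any fixed $\delta>0$. This holds even for almost feasible systems of equations whose right-hand sides are integers between 1 and $m$.

## 1 Introduction

An infeasible linear system can be repaired by dropping constraints or by loosening them. Elbassioni, Raman, Ray and Sitters [6] studied the trade-off between the two for 0/1-matrices and non-negative variables. In their terminology, an $(\alpha,\beta)$-approximation keeps at least $\mathrm{OPT}/\alpha$ constraints, respects their lower bounds, and exceeds their upper bounds by a factor of at most $\beta$.

Their algorithm for general 0/1-matrices [6, Theorem 3.2] assigns one common value to all variables. Its ratio is about $\log_\beta(nL)$, which is about $\ln(nL)/\epsilon$ for $\beta=1+\epsilon$. The algorithm uses the number of ones in each row and ignores where they are. It is natural to expect that a better algorithm could reduce the factor $1/\epsilon$, or remove one of the terms $\ln n$ and $\ln L$. We show that, in the range given above, not even the leading constant can be reduced.

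### 1.1 Related work

Two lower bounds appear in [6], both valid for constant $\beta$.

The first is $\log^\mu n$ for some $\mu>0$. It holds for $L=1$ and comes from the hardness of Unique Coverage [3]. A later result of Guruswami and Lee [10] raises it to $\log^{1-\delta}n$, unless NP has randomized quasi-polynomial algorithms.

The second is $n^{1/3-\delta}$ for exponentially large $L$, and is obtained through semi-induced matchings. Chalermsook, Laekhanukit and Nanongkai [2] improved it to $n^{1-\delta}$, which on their instances is $\log^{1-\delta}L$, unless $\mathrm{NP}=\mathrm{ZPP}$.

These are the closest earlier results. Each concerns one extreme value of $L$, and each falls short of the upper bound by an unbounded factor. None of them grows as $\beta$ tends to 1.

For equations with general coefficients, Feige and Reichman [8] proved an almost linear lower bound. For interval matrices with violation, Grandoni and Rothvoß [9] gave a multicriteria approximation scheme.

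### 1.2 Our results

Our main result is Theorem 4.1. For $2\le L\le\exp(n^\gamma)$ with $\gamma<1$, it reduces 3SAT to distinguishing two kinds of systems of equations.

- In the first kind, a $1-\delta$ fraction of the equations can be satisfied exactly.
- In the second kind, for every $\beta\ge1+n^{-c}$, no vector satisfies more than a fraction
$$(1+\delta)\,\frac{1+4/\ln L}{\log_\beta(nL)}$$
of the equations with violation $\beta$.

The reduction is randomized. It takes polynomial time if $\gamma\le\gamma_0$, where $\gamma_0>0$ is an absolute constant, and time $N^{O(\log\log N)}$ otherwise. Table 1 lists the consequences.

| Instances | Achievable $\alpha$ | Excluded $\alpha$ | Unless |
|---|---|---|---|
| fixed $L\ge2$ | $\log_\beta(nL)+2$ [6] | $\frac17\log_\beta(nL)$ | NP ⊆ BPP |
| $L\to\infty$, $\ln L\le n^{\gamma_0}$ | the same | $(1-\delta)\log_\beta(nL)$ | NP ⊆ BPP |
| $L\to\infty$, $\ln L\le n^{1-\delta}$ | the same | $(1-\delta)\log_\beta(nL)$ | NP ⊆ BPTIME$(N^{O(\log\log N)})$ |
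| any $L$ | $n\lceil\log_\beta n\rceil$ | | |
| $\beta=1$, integer bounds $\le m$ | $m$ | $m^{1-\delta}$ | NP ⊆ BPP |

*Table 1: Bounds for 0/1-matrices. The constants $\delta,c>0$ are arbitrary, and $\beta\ge1+n^{-c}$ in the first three lines.*

The proof has three ingredients.

The first is an explicit interval system in which no vector does noticeably better than the guarantee of [6]. We call it the *template*.

The second turns the template into a hard instance. Each row gets two parts, a *signal* and a set of *blockers*. If the formula is satisfiable, the blockers vanish and the signal adds up to the right-hand side. Otherwise the blockers almost always outweigh the signal, and their sum behaves like a row of the template.

The third is needed because this comparison has only limited precision. We give each right-hand side random low-order digits, and show by Fourier analysis that no vector can follow them. This extends the bound to every polynomially small value of $\beta-1$.

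Section 2 fixes notation and gives the upper bounds. Section 3 constructs the template, and Section 4 contains the reduction. Section 5 treats the case without violation, and Section 6 lists open questions.

## 2 Notation and Preliminaries

An instance is a multiset of $m$ rows $\ell_S\le x(S)\le u_S$, where $S\subseteq[n]$ and $x(S)=\sum_{i\in S}x_i$. Rows with empty support can be discarded by any algorithm. A vector $x\ge0$ **$\beta$-satisfies** a row if $\ell_S\le x(S)\le\beta u_S$.

We write $H_K$ for the $K$-th harmonic number and $\|a\|$ for the distance from $a$ to the nearest integer. We put $\mathbf e(a)=e^{2\pi\mathrm i a}$. The maximum over an empty set is 0, and $\log$ has base 2. Randomized reductions have bounded two-sided error.

**Proposition 2.1.** *For $\beta>1$ and $n\ge2$, an $(\alpha,\beta)$-approximation can be found in polynomial time with (i) $\alpha=\log_\beta(nL)+2$, and with (ii) $\alpha=n\lceil\log_\beta n\rceil$.*

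*Proof.* Part (i) is the argument of [6]. The ratios $\ell_S/|S|$ lie in $\{0\}\cup[1/n,L]$. Hence $\lceil\log_\beta(nL)\rceil+1$ constant vectors together $\beta$-satisfy all rows. The best constant vector is found by trying the values $\ell_S/|S|$.

For (ii), let $x^*$ be optimal, and charge each row that it satisfies to a largest variable of the row. Some variable $i$ is charged by at least $\mathrm{OPT}/n$ rows, and these have $x_i^*\le x^*(S)\le nx_i^*$. One of the values $v=\beta^kx_i^*$, with $1\le k\le\lceil\log_\beta n\rceil$, satisfies $x^*(S)\le v\le\beta x^*(S)$ for a $1/\lceil\log_\beta n\rceil$ fraction of them. These rows are $\beta$-satisfied by setting $x_i=v$ and all other variables to 0. The best vector with at most one nonzero entry is found by trying the values $\ell_S$. ∎

For $\beta\le n$, the ratio in (ii) is $o(\log_\beta(nL))$ once $\ln L=\omega(n\ln n)$. So our lower bound cannot be extended to any $\gamma>1$.

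We use the following known results. The input of each reduction is a 3-CNF formula of size $N$.

**(F1)** ([4]; see [5, Theorem 1.5].) 3SAT has a non-adaptive PCP verifier with $O(\log N)$ random bits, $O(1)$ queries, alphabet size $2^{O(\sqrt{\log N})}$, perfect completeness and soundness $2^{-\sqrt{\log N}}$.

**(F2)** ([12].) For every constant $b$, 3SAT has a randomized polynomial-time reduction to systems of three-variable equations over $\mathbb F_2$. The satisfiable fraction is at least $1-\log^{-b}N$ in the yes case, and at most $\frac12+\log^{-b}N$ in the no case.

**(F3)** ([16].) If a two-prover game has bounded answer sets and value at most $0.9$, then its $t$-fold parallel repetition has value $2^{-\Omega(t)}$.

**(F4)** (Selberg; see [18].) For every bounded interval $I$ and every $\Theta>0$ there is a continuous integrable $F\ge\mathbf 1_I$ with $\int F=|I|+1/\Theta$ whose Fourier transform vanishes outside $[-\Theta,\Theta]$.

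**(F5)** ([15, 11].) Consider a family of events of VC-dimension $O(n)$, and let $0<p,\xi<\frac12$. Take at least $Cn\log(1/p)/(\xi^2p)$ independent samples, for a suitable constant $C$. With probability $1-o(1)$, every event in the family that has probability at most $p$ has frequency at most $(1+\xi)p$.

## 3 Interval systems that are far from feasible

The template has integer parameters $K\ge1$ and $1\le W\le J$, and a ratio $\lambda=1+\eta>1$. Its variables are $y_0,\dots,y_{2K-2}$. For $0\le a<K$ and $1\le k\le K$, let $C_{a,k}=\{a,\dots,a+k-1\}$.

A row is a pair $(C,b)$, and $y$ **hits** it if $\lambda^b\le y(C)<\lambda^{b+1}$. There are two kinds of rows:

- *low rows* $(C_{a,k},b)$ with $0\le b<W$, each of weight $1/(KWk)$;
- *high rows* $(C_{a,1},b)$ with $W\le b<J$, each of weight $\eta/K$.

The total weight is $H_K+(J-W)\eta$. The low rows will account for the term $\ln n$ and the high rows for the term $\ln L$. The terms add up because a vector must trade one kind against the other.

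**Theorem 3.1.** *Every $y\ge0$ hits rows of total weight at most $\eta+4/W$.*

*Proof.* Let $R=\lambda^W$ and $A=\{a<K:y_a<R\}$. We first show that
$$\sum_{a<K}\ \sum_{k:\ 1\le y(C_{a,k})<R}\frac1k\ \le\ |A|\ln R+4K.\tag{3.1}$$
Let $A'\subseteq A$ be the set of those $a$ whose inner sum is nonempty. For $a\in A'$ the inner sum runs over an interval $k_a^-\le k\le k_a^+$, so it is at most $1+\ln(k_a^+/k_a^-)$.

For $0\le p<2K$ put $Y(p)=y_0+\dots+y_{p-1}$. Each block $G_i=\{p:\lfloor Y(p)\rfloor=i\}$ consists of consecutive integers. Let $M_i=|G_i|+\dots+|G_{i+\lceil R\rceil}|$. Then $\sum_iM_i\le2K(\lceil R\rceil+1)\le6KR$.

Suppose that $a\in A'$ is the $r$-th element of $G_i$ from the right. Since $Y(a+k_a^-)\ge i+1$, we have $k_a^-\ge r$. Since $Y(a+k_a^+)<i+1+R$, we have $k_a^+\le M_i$. So for every $t>0$, at most $\sum_iM_i/t\le6KR/t$ elements of $A'$ have $k_a^+/k_a^-\ge t$. It follows that
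$$\sum_{a\in A'}\max\Big\{0,\ \ln\frac{k_a^+}{6Rk_a^-}\Big\}\le\int_0^\infty Ke^{-v}\,dv=K.$$
The left side of (3.1) is therefore at most $|A'|(1+\ln 6R)+K$. This proves (3.1), because $2+\ln6<4$.

For each set $C$, at most one row $(C,b)$ is hit. By (3.1), the low rows that are hit weigh at most
$$\frac{|A|W\ln\lambda+4K}{KW}\le\frac{\eta|A|}K+\frac4W.$$
A high row $(C_{a,1},b)$ can be hit only if $a\notin A$. So the high rows that are hit weigh at most $\eta(K-|A|)/K$. Adding the two bounds proves the theorem. ∎

## 4 MRFS with general 0/1-matrices

**Theorem 4.1.** *Fix $\delta>0$, $\gamma\in(0,1)$ and an integer $c\ge1$. Let $L=L(n)$ be an integer computable in time $\mathrm{poly}(n)$, with $2\le L\le\exp(n^\gamma)$. There is a randomized reduction from 3-CNF formulas of size $N$ to systems of $m=n^{c+4}$ equations $x(S)=\ell_S$ in $n$ variables, with $1\le\ell_S\le L$, that has the following properties.*

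*(i) If the formula is satisfiable, some $x\ge0$ satisfies at least $(1-\delta)m$ equations exactly.*

*(ii) Otherwise, for every $\beta\ge1+n^{-c}$, every $x\ge0$ $\beta$-satisfies at most $(1+\delta)(1+4/\ln L)\,m/\log_\beta(nL)$ equations.*

*The reduction takes time $N^{O(\log\log N)}$. There is an absolute constant $\gamma_0>0$ such that it takes polynomial time if $\gamma\le\gamma_0$.*

An $(\alpha,\beta)$-approximation with $\alpha\le(1-3\delta)\log_\beta(nL)/(1+4/\ln L)$ distinguishes the two cases. Since $1+4/\ln2<7$, the first three lines of Table 1 follow.

We begin with an intermediate problem, then describe the reduction, and prove the theorem in Section 4.3.

### 4.1 Test systems

The following problem plays the role that semi-induced matchings play in [6, 2]. The main difference is that almost all tests are passed in the yes case.

**Definition 4.1.** A *test system* consists of a finite set $Z$ and a distribution on *tests* $(P,B)$, where $P,B\subseteq Z$ are disjoint. Its *width* is the largest size of a set $P$. A set $X\subseteq Z$ **passes** a test if $|X\cap P|=1$ and $X\cap B=\emptyset$. A function $f:Z\to\mathbb R_{\ge0}$ **wins** a test if $\max_Pf>\max_Bf$.

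Disjointness is no restriction, since replacing $P$ by $P\setminus B$ affects neither passing nor winning.

We regard a verifier as a distribution on checks $r$. Check $r$ reads a set $I(r)$ of positions in a proof over an alphabet $\Sigma$, and accepts certain *views* $\alpha:I(r)\to\Sigma$.

**Lemma 4.1.** *Suppose that every check reads at most $q$ positions and accepts at most $d_0$ views, and that the best proof is accepted with probability $v$. For $0<\rho<1$ there is a test system of width at most $d_0$ in which some set passes with probability at least $v-q\rho$, and every function wins with probability at most $v\rho^{-q}$.*

*Proof.* As in [7], let $Z$ consist of the pairs $(r,\alpha)$ such that $r$ accepts $\alpha$. To generate a test, draw a check $r$. For every position $p$, draw a set $A_p\subseteq\Sigma$ that contains each symbol independently with probability $\rho$. Let $P$ consist of the pairs with first entry $r$, and let
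$$B=\{(r',\alpha')\in Z:\ \alpha'(p)\in A_p\text{ for some }p\in I(r)\cap I(r')\}.$$

Let $\Pi$ be a best proof, and let $X$ consist of the pairs that agree with $\Pi$. Then $X$ passes whenever $r$ accepts $\Pi$ and $\Pi(p)\notin A_p$ for all $p\in I(r)$. This has probability at least $v-q\rho$.

Now fix $f$. At each position $p$, sort the symbols $\sigma$ in non-increasing order of
$$f_p(\sigma)=\max\{f(r',\alpha'):\ p\in I(r'),\ \alpha'(p)=\sigma\}.$$
Define a random proof $\Pi'$ by letting $\Pi'(p)$ be the first symbol of $A_p$ in this order, or any symbol if $A_p$ is empty.

Fix a check $r$ that accepts some view; the tests of the other checks are never won. Let $\alpha$ maximize $f(r,\alpha)$, and let $k_p$ be the rank of $\alpha(p)$ at $p$. If $f$ wins, then for all $p\in I(r)$ and $\sigma\in A_p$,
$$f_p(\sigma)\le\max_Bf<f(r,\alpha)\le f_p(\alpha(p)).$$
So each of these sets $A_p$ misses the first $k_p$ symbols, which has probability $\prod_{p\in I(r)}(1-\rho)^{k_p}$. On the other hand, $\Pi'$ agrees with $\alpha$ with probability at least $\prod_{p\in I(r)}\rho(1-\rho)^{k_p-1}$. Averaging over $r$ gives
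$$\Pr[f\text{ wins}]\le\rho^{-q}\Pr[\Pi'\text{ is accepted}]\le\rho^{-q}v.\qquad∎$$

**Theorem 4.2.** *There is a constant $\kappa_0$ such that the following holds for $\kappa=\kappa_0$ with $T=N^{O(1)}$, and for every fixed $\kappa>0$ with $T=N^{O(\log\log N)}$. In randomized time $T$, a formula can be turned into a test system with $|Z|\le T$ whose tests can be sampled in time $T$. For some $s\le\frac12$ with $1/s=N^{o(1)}$, the width is at most $s^{-\kappa}$, and:*

*(i) if the formula is satisfiable, some set passes with probability $1-O(\log^{-5}N)$;*

*(ii) otherwise, every function wins with probability at most $s$.*

*Proof.* We apply Lemma 4.1 with $\rho=\lfloor\log N\rfloor^{-5}$. For the first claim, take the verifier of (F1) and $s=2^{-\sqrt{\log N}/2}$.

For the second claim we need a verifier with few accepted views. We use the graph test of Samorodnitsky and Trevisan [17] on Hadamard codes, as in Khot [14], with the analysis of Håstad and Wigderson [13]. We include the proof because our field grows with $N$.

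*The verifier.* Fix an integer $k\ge4/\kappa$ and a field $\mathbb F$ of characteristic 2 with $\log^{32}N\le|\mathbb F|\le2\log^{32}N$. Apply (F2) with $b=6$, and consider the following game.

The first prover receives a tuple $E$ of $t$ random equations, and answers with a vector in $\mathbb F_2^{3t}$ that satisfies each of them. The second prover receives a tuple $V$ consisting of one random variable from each equation, and answers with a vector in $\mathbb F_2^t$. They win if the corresponding coordinate projection $\pi$ maps the first answer to the second. In the no case the value for $t=1$ is at most $0.9$. By (F3), some $t=O(\log\log N)$ makes it at most $|\mathbb F|^{-2k^2}$.

The proof contains tables $A_V:\mathbb F^t\to\mathbb F$ and $A_E:\mathbb F^{3t}\to\mathbb F$. By storing one symbol per coset, we enforce
$$A_E(y+\tau g)=A_E(y)+\tau g_0\quad\text{for all }\tau\in\mathbb F,\tag{4.1}$$
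for each equation of $E$, where $g\in\mathbb F_2^{3t}$ is its coefficient vector and $g_0$ its right-hand side.

The verifier draws $V$. It then draws $(E_1,\pi_1),\dots,(E_k,\pi_k)$ independently, conditioned on $V$. Finally it draws uniform $y_1,\dots,y_k\in\mathbb F^{3t}$ and $x_1,\dots,x_k\in\mathbb F^t$. It accepts if
$$R_{ij}:=A_{E_i}(y_i+\pi_i^Tx_j)+A_{E_i}(y_i)+A_V(x_j)=0\quad\text{for all }i,j\in[k].$$
It reads $q\le3k^2$ symbols. An accepted view is determined by the values $A_{E_i}(y_i)$ and $A_V(x_j)$, so there are at most $|\mathbb F|^{2k}$ of them.

In the yes case, take the linear tables given by a best assignment, and fill $A_E$ arbitrarily if the assignment violates $E$. This proof is accepted with probability at least $1-kt\log^{-6}N$.

*The no case.* Let $\chi(a)=(-1)^{\mathrm{Tr}\,a}$. The acceptance probability is the average of $\mathbb E\,\chi(\sum_{i,j}\mu_{ij}R_{ij})$ over all $\mu\in\mathbb F^{k\times k}$. Consider $\mu\ne0$, and assume by symmetry that $\mu_{11}\ne0$. Then
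$$\chi\Big(\sum_{i,j}\mu_{ij}R_{ij}\Big)=f(y_1+\pi_1^Tx_1)\,f'(y_1)\,f''(x_1).$$
Here $f=\chi(\mu_{11}A_{E_1})$, the function $f''$ collects the other factors that involve $x_1$, and $f'$ collects the rest. All three take values $\pm1$, and $f''$ is determined by $V$ and $(E_i,\pi_i,y_i)_{i>1}$.

Expand these functions in the characters $y\mapsto\chi(\mu_{11}\,\alpha\cdot y)$. The expectation over $x_1$ and $y_1$ equals $\sum_\alpha\widehat f(\alpha)\widehat{f'}(\alpha)\widehat{f''}(\pi_1\alpha)$. By Cauchy–Schwarz and Parseval, its square is at most $\sum_\alpha\widehat f(\alpha)^2\widehat{f''}(\pi_1\alpha)^2$.

This gives a strategy for the game. The first prover picks $\alpha$ with probability $\widehat f(\alpha)^2$. By (4.1), $\alpha$ satisfies the equations of $E_1$ over $\mathbb F$. The second prover samples $(E_i,\pi_i,y_i)_{i>1}$ and picks $\alpha'$ with probability $\widehat{f''}(\alpha')^2$. Both apply to every coordinate a fixed $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that sends 1 to 1. They win whenever $\pi_1\alpha=\alpha'$.

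By Jensen's inequality, the square of the term for $\mu$ is thus at most the value of the game. So the verifier accepts with probability at most $2|\mathbb F|^{-k^2}$.

Put $s=|\mathbb F|^{-k^2/2}$. Then $2|\mathbb F|^{-k^2}\rho^{-q}\le s$, and the width is at most $|\mathbb F|^{2k}=s^{-4/k}\le s^{-\kappa}$. ∎

### 4.2 The reduction

Let $\gamma_0=1/(2+3\kappa_0)$. We apply Theorem 4.2 with a value of $\kappa$ such that $\gamma(1+3\kappa)<1$, taking $\kappa=\kappa_0$ if $\gamma\le\gamma_0$. We may assume that $T\ge N$ is an integer. From now on, asymptotic notation refers to $N\to\infty$ and is uniform in the vector $x$.

**Parameters.** Let $n=T^a$, where the constant integer $a>3$ is large enough that $\gamma(1+3\kappa)+3/a\le1$ and $(1-3/a)^{-1}\le1+\delta/2$. Put
$$h=\lceil\log^2n\rceil,\quad\eta=h^{-5},\quad\lambda=1+\eta,\quad\xi=h^{-8},\quad\epsilon=n^{-c-1},\quad\Theta=n^{c+2}.$$
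The right-hand sides will lie in $G$ windows. Window $w\in[G]$ starts at $\Gamma_w=(\lambda^Jn^4)^{w-1}$. We distinguish two cases.

- If $L\le2^{h^2}$, let $G=1$ and $K=T^{a-3}$. Let $J$ be the largest integer with $(1+2/h)\lambda^J\le L$.
- If $L>2^{h^2}$, let $K=1$ and $J=h^6$. Let $G$ be the largest integer with $(\lambda^Jn^4)^G\le L$.

In both cases let $W=\min\{J,\ h^5\lceil\sqrt{\log n}\,\rceil\}$, and define
$$D=\frac{1+4/(W\eta)}{G\,\big(H_K+(J-W)\eta\big)}.$$
By Theorem 3.1, a template row drawn in proportion to its weight is hit by any fixed vector with probability at most $\eta GD$.

In the first case $J\eta=\ln L+o(1)$ and $H_K\ge(1-3/a)\ln n$. In the second case $J\eta=h$ and $Gh=(1+o(1))\ln(nL)$. In both cases $W\eta=o(\ln n)$. Hence
$$\frac1{Gh^2}\ \le\ D\ \le\ \Big(1+\frac\delta2+o(1)\Big)\frac{1+4/\ln L}{\ln(nL)}.\tag{4.2}$$

**A sampled product.** We amplify the test system by a randomized product, in the manner of [1]. Let $t$ be the least integer with $s^t\le\xi/(2G)$, and let $d=\lceil s^{-\kappa t}\rceil$. Then $t=O(\log n)$ and $d\le G^\kappa N^{o(1)}$.

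For every window $w\in[G]$, *slot* $i\in[h]$ and index $k\in[T^2]$, independently sample $t$ tests $(P^1,B^1),\dots,(P^t,B^t)$. Create one new element for each tuple in $P^1\times\dots\times P^t$. These elements belong to window $w$ and slot $i$. Let $Z'$ be the set of all new elements, so that $|Z'|\le GhT^2d$.

The *product test* $(w,i,k)$ is the following pair $(P,B)$. The set $P$ consists of the elements created for $(w,i,k)$. The set $B$ consists of the elements of slot $i$, from all windows, whose $\nu$-th coordinate lies in $B^\nu$ for some $\nu$. These two sets are disjoint.

A **draw** is a uniformly random tuple $(w,k_1,\dots,k_h)$. We write $(P_i,B_i)$ for its product test $(w,i,k_i)$, and we put $B^*=\bigcup_iB_i$.

**Lemma 4.2.** *In the no case, the following hold with probability $1-o(1)$.*

*(a) Every $f:Z'\to\mathbb R_{\ge0}$ wins at most $\xi T^2$ of the $GT^2$ product tests of each slot.*

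*(b) For every $g:Z'\to\{0,\dots,G\}$, a random draw has $\max_{B^*}g=w$ with probability at most $(1+\xi)/G$.*

*Proof.* For a function $f$ on $Z'$ and $z\in Z$, let $f_{i\nu}(z)$ be the maximum of $f$ over the elements of slot $i$ with $\nu$-th coordinate $z$. Every product test of slot $i$ satisfies
$$\max_Pf\le\min_\nu\max_{P^\nu}f_{i\nu},\qquad\max_Bf=\max_\nu\max_{B^\nu}f_{i\nu}.\tag{4.3}$$
This lets us take union bounds over functions on $Z$. Note that $h$, $t$, $1/\xi$ and $\log(G+1)$ are all $T^{o(1)}$.

(a) If $f$ wins a product test of slot $i$, then by (4.3) each $f_{i\nu}$ wins $(P^\nu,B^\nu)$. Replacing positive values by their ranks preserves winning. So it suffices to consider at most $(T+1)^{tT}$ tuples of functions $Z\to\{0,\dots,T\}$.

For a fixed tuple, the $GT^2$ samples of the slot are won in all coordinates independently, each with probability at most $\xi/(2G)$. By Chernoff's bound, more than $\xi T^2$ of them are won with probability at most $e^{-\xi T^2/6}$. A union bound over tuples and slots gives (a).

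(b) Fix functions $g_{i\nu}:Z\to\{0,\dots,G\}$. There are at most $(G+1)^{htT}$ choices. Call a draw *matched* if $\max_{i,\nu}\max_{B_i^\nu}g_{i\nu}=w$, where $B_i^\nu$ comes from the $\nu$-th sample for $(w,i,k_i)$. Over the sampling, the distribution of this maximum is the same for all draws.

Partition $[T^2]^h$ into classes of size $T^2$ by cyclically shifting all coordinates at once. Together with the $G$ windows, a class gives $GT^2$ draws that use disjoint samples. The expected number of matched draws among them is at most $T^2$. It exceeds $(1+\xi)T^2$ with probability at most $e^{-\xi^2T^2/3}$. Take a union bound over the functions and the at most $T^{2h}$ classes, and apply (4.3). ∎

**Variables.** Let $\mathcal D=\{j:h^2\le2^j\le8\Theta\}$ and $U=2d^2h^{13}$. There is a variable $(z,p,b,j,u)$ for every

- element $z\in Z'$,
- template position $0\le p\le2K-2$ and level $0\le b<J$,
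- digit $j\in\mathcal D\cup\{0\}$ and copy $u\in[U]$.

Their number is at most $KGT^2d^3N^{o(1)}\le KG^{1+3\kappa}T^3\le n$, where we use $G\le n^\gamma$. We add unused variables to reach exactly $n$.

**Rows.** A random row is generated from the following independent choices.

1. A draw, with window $w$ and tests $(P_i,B_i)$.
2. A template row $(C,b)$, chosen in proportion to its weight. Let $p=\min C$.
3. Uniform bits $\sigma_{ij}$ for $i\in[h]$ and $j\in\mathcal D$. We also put $\sigma_{1,0}=1$, and $\sigma_{i,0}=0$ for $i>1$.
4. Uniform copies $u_{ij}\in[U]$ for $i\in[h]$ and $j\in\mathcal D\cup\{0\}$.
5. A set $Q$ that contains each variable independently with probability $\frac12$.

The support $S$ is the disjoint union of two sets.

- The **signal** consists of the variables $(z,p,b,j,u_{ij})$ with $z\in P_i$ and $\sigma_{ij}=1$.
- The **blockers** are the variables in $Q$ whose element lies in $B^*$ and whose position lies in $C$.

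Let $\ell_0=\Gamma_w\,\eta\lceil\lambda^b/\eta\rceil$, so that $\Gamma_w\lambda^b\le\ell_0\le\Gamma_w\lambda^{b+1}$. The row is the equation
$$x(S)=\ell,\qquad\text{where}\quad\ell=\ell_0\sum_{i,j}\sigma_{ij}2^{-j}=\ell_0(1+\phi).$$
Here $0\le\phi\le2/h$, and hence $1\le\ell\le L$. The reduction outputs $m=n^{c+4}$ independent rows. It takes time $\mathrm{poly}(T)$.

### 4.3 Proof of Theorem 4.1

Suppose first that the formula is satisfiable, and let $X$ be the set from Theorem 4.2. Let $X'\subseteq Z'$ consist of the elements that have all their coordinates in $X$. Set $x(z,p,b,j,u)=2^{-j}\Gamma_w\,\eta\lceil\lambda^b/\eta\rceil$ if $z\in X'$ belongs to window $w$, and set all other variables to 0.

If $X$ passes the $ht$ sampled tests behind a draw, then $X'$ passes every $(P_i,B_i)$. In that case the blockers vanish and the signal adds up to $\ell$. This fails with probability $O(ht/\log^5N)=o(1)$, so part (i) follows from Markov's inequality.

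Now suppose that the formula is unsatisfiable and that the conclusions of Lemma 4.2 hold. Fix $x\ge0$, and consider the relative error of a random row,
$$V=\frac{x(S)-\ell}{\ell_0}.$$
We first bound its distribution at a coarse scale.

**Lemma 4.3.** *Every interval $I\subseteq[-2h^{-1/2},2h^{-1/2}]$ of length $h^{-4}$ satisfies $\Pr[V\in I]\le(1+o(1))Dh^{-4}$.*

*Proof.* Write $x(S)=X_P+X_B$ for the contributions of the signal and of the blockers. Let $f(z)$ be the sum of $x$ over the variables with element $z$ and position in $C$. Let $f^Q(z)$ be the part of this sum that comes from $Q$. Thus $X_B=\sum_{z\in B^*}f^Q(z)$.

*The blockers outweigh the signal.* Let $\mathcal E$ be the event that $\max_{P_i}f>2\max_{B_i}f^Q$ for some $i$. For a given $i$, this inequality does not depend on which variables of $P_i$ lie in $Q$. By symmetry, a maximizer $z\in P_i$ of $f$ has $f^Q(z)\ge f(z)/2$ with probability at least $\frac12$. If this happens and the inequality holds, then $f^Q$ wins $(P_i,B_i)$. Since $f^Q$ is independent of the draw, Lemma 4.2(a) gives
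$$\Pr[\mathcal E]\le2h\xi/G.$$

Fix the draw, the template row and $Q$ so that $\mathcal E$ does not occur. Then
$$X_P\le\sum_i\sum_{z\in P_i}f(z)\le2dX_B.$$
Each variable enters the signal with probability at most $1/U$. By Markov's inequality, $X_P>\eta X_B$ therefore has conditional probability at most $2d/(\eta U)\le\xi$.

*The blockers must be in the right window.* If $G=1$, call every pair consisting of a draw and a set $Q$ *live*. If $G>1$, then $K=1$, so $f^Q$ does not depend on the template row. In this case let $g(z)$ be the number of $w'\in[G]$ with $f^Q(z)\ge\Gamma_{w'}/n^3$, and call the pair live if $\max_{B^*}g=w$. By Lemma 4.2(b), the pair is live with probability at most $(1+\xi)/G$.

If $V\in I$, then $\ell_0/2\le x(S)\le2\ell_0$. If in addition $\mathcal E$ does not occur, then
$$\frac{\Gamma_w}{n^3}\le\frac{x(S)}{(2d+1)n}\le\max_{B^*}f^Q\le2\Gamma_w\lambda^J<\frac{\Gamma_{w+1}}{n^3},$$
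so the pair is live.

*The blockers must hit the template row.* Fix a live pair and the bits $\sigma_{ij}$. For each position $p'$, let $\Gamma_wy_{p'}$ be the sum of $x$ over the variables in $Q$ with element in $B^*$ and position $p'$. The vector $y$ does not depend on the template row, and $X_B=\Gamma_w\,y(C)$.

Put $v=1+\phi+\min I=1+o(1)$. If $V\in I$ and $X_P\le\eta X_B$, then
$$v/\lambda\ \le\ y(C)/\lambda^b\ \le\ \lambda(v+h^{-4}).$$
This range is covered by $(1+o(1))h$ intervals of the form $[v',\lambda v')$. The ratio $y(C)/\lambda^b$ lies in such an interval exactly when $y/v'$ hits $(C,b)$, which has probability at most $\eta GD$.

Combining the three steps, we get
$$\Pr[V\in I]\le\frac{2h\xi}G+\frac{1+\xi}G\Big(\xi+(1+o(1))h^{-4}GD\Big).$$
The lemma follows, since $\xi=h^{-8}$ and $GD\ge h^{-2}$. ∎

Next we show that $V$ has no structure at finer scales. A vector that follows one of the random digits must also make the blockers fluctuate.

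**Lemma 4.4.** *If $h^2\le|\theta|\le2\Theta$, then $|\mathbb E\,\mathbf e(\theta V)|\le e^{-\Omega(h)}$.*

*Proof.* Condition on $w$ and on the template row. Then $V=\sum_iV_i$, where $V_i$ collects the terms of slot $i$, and the $V_i$ are independent. It suffices to bound each $|\mathbb E\,\mathbf e(\theta V_i)|$ by an absolute constant smaller than 1.

Choose $j\in\mathcal D$ with $2|\theta|\le2^j\le4|\theta|$, so that $\|\theta2^{-j}\|\ge\frac14$. Put
$$\psi(z,u)=\theta\,x(z,p,b,j,u)/\ell_0,\qquad f_u(z)=\|\psi(z,u)\|.$$
By Lemma 4.2(a), each $f_u$ wins at most a $\xi$ fraction of the $T^2$ tests of window $w$ and slot $i$. So with probability at least $1-4\xi\ge\frac12$, the test $(P_i,B_i)$ is won by $f_u$ for at most $U/4$ values of $u$.

Fix such a test. Now $V_i$ is a sum of independent terms, one for each digit and one for each potential blocker. Hence $\mathbb E\,\mathbf e(\theta V_i)$ is a product of factors of modulus at most 1. Let $\Psi_u=\sum_{z\in P_i}\psi(z,u)$.

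Suppose that $\|\Psi_u\|\le\frac18$ for at least half of the values $u$. Then the factor of digit $j$ has modulus
$$\Big|\mathbb E_u\,\frac{1+\mathbf e(\Psi_u-\theta2^{-j})}2\Big|\le\frac{1+\cos(\pi/8)}2.$$

Otherwise there are at least $U/4$ values $u$ for which $\max_{P_i}f_u>1/(8d)$ and $f_u$ does not win. For each of them, some $z\in B_i$ has $\|\psi(z,u)\|>1/(8d)$. The variable $(z,p,b,j,u)$ is a blocker with probability $\frac12$, so its factor has modulus at most $\cos(\pi/(8d))$. Since $U\ge d^2$, the product of these factors is at most
$$\cos\big(\pi/(8d)\big)^{U/4}\le e^{-\pi^2/512}.\qquad∎$$

A smoothing argument of Esseen type combines the two lemmas.

**Lemma 4.5.** *The vector $x$ $(1+\epsilon)$-satisfies a random row with probability at most $(1+o(1))\epsilon D$.*

*Proof.* Such a row has $V\in I^*=[0,(1+2/h)\epsilon]$. Since $1/D$ and $\Theta$ are polynomial in $n$ and $h\ge\log^2n$, every term of the form $\mathrm{poly}(n)\,e^{-\Omega(h)}$ below is $o(D)$.

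Let $\mu$ be the law of $V$ multiplied by the weight $e^{-\pi h^2v^2}$. This weight is $1-o(1)$ on $I^*$, so it suffices to bound $\mu(I^*)$. The weight is at most $e^{-h}$ for $|v|\ge h^{-1/2}$. By Lemma 4.3, *every* interval of length $h^{-4}$ therefore has $\mu$-measure at most $(1+o(1))Dh^{-4}$, and the total mass of $\mu$ is $O(D)$.

Let $\widehat\mu(\theta)=\int\mathbf e(\theta v)\,d\mu(v)$. We have $e^{-\pi h^2v^2}=\mathbb E\,\mathbf e(Yv)$ for a centered Gaussian $Y$ of variance $h^2/(2\pi)$. Taking $Y$ independent of $V$ gives $\widehat\mu(\theta)=\mathbb E\,\mathbf e((\theta+Y)V)$. Since $\Pr[|Y|>h^2]\le e^{-h}$, Lemma 4.4 yields
$$|\widehat\mu(\theta)|\le e^{-\Omega(h)}\qquad\text{for }2h^2\le|\theta|\le\Theta.$$

Let $\mu'$ be the convolution of $\mu$ with the uniform distribution on $[-h^{-4}/2,h^{-4}/2]$. Its density is at most $(1+o(1))D$. The convolution multiplies $\widehat\mu(\theta)$ by $\sin(\pi\theta h^{-4})/(\pi\theta h^{-4})$, which differs from 1 by at most $\min\{2,\,2\theta^2h^{-8}\}$. Splitting the integral at $|\theta|=2h^2$, we obtain
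$$\int_{-\Theta}^{\Theta}\big|\widehat\mu-\widehat{\mu'}\big|\ \le\ O(D)\,h^{-8}h^6+\Theta e^{-\Omega(h)}\ =\ o(D).$$

Take the function $F$ of (F4) for $I^*$. It satisfies $|\widehat F|\le\int F=(1+o(1))\epsilon$. By Fourier inversion,
$$\mu(I^*)\le\int F\,d\mu\le\int F\,d\mu'+\Big(\int F\Big)\int_{-\Theta}^{\Theta}\big|\widehat\mu-\widehat{\mu'}\big|\le(1+o(1))\epsilon D.\qquad∎$$

We can now prove part (ii). View a row as a point of $\mathbb R^{n+1}$, given by its coefficients and its right-hand side. The rows that a given $x$ $(1+\epsilon)$-satisfies are those in an intersection of two halfspaces. These events form a family of VC-dimension $O(n)$.

By (4.2) we have $\epsilon D\ge n^{-c-2}h^{-2}$, so $m=n^{c+4}$ samples suffice for (F5). With probability $1-o(1)$, therefore, *every* $x\ge0$ $(1+\epsilon)$-satisfies at most $(1+o(1))\epsilon Dm$ of the output rows.

Let $\beta\ge1+n^{-c}$. A row that is $\beta$-satisfied by $x$ is $(1+\epsilon)$-satisfied by $x/(1+\epsilon)^i$ for some $0\le i<\lceil\ln\beta/\ln(1+\epsilon)\rceil$. The number of these values $i$ is $(1+o(1))(\ln\beta)/\epsilon$. So $x$ $\beta$-satisfies at most $(1+o(1))Dm\ln\beta$ rows. By (4.2), this proves Theorem 4.1. ∎

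## 5 Application to systems without violation

Elbassioni et al. [6, Section 6] asked whether a polylogarithmic ratio is possible without violation, either for interval matrices or for general 0/1-matrices. The polynomial lower bounds of [6, 2] need exponentially large $L$. For general 0/1-matrices we obtain a nearly optimal lower bound with small integers.

**Corollary 5.1.** *Fix $0<\delta<1$. Consider systems of $m$ equations with 0/1-coefficients and right-hand sides in $\{1,\dots,m\}$. It is NP-hard, under randomized polynomial-time reductions, to distinguish the case where some $x\ge0$ satisfies $(1-\delta)m$ equations from the case where no $x\ge0$ satisfies more than $m^\delta$.*

*Proof.* Apply Theorem 4.1 with $L=2$, $\gamma=\gamma_0$ and $c\ge4/\delta$. In the no case, the choice $\beta=1+n^{-c}$ shows that at most $O(mn^{-c}/\ln n)\le n^4\le m^\delta$ equations can be satisfied.

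Here $G=1$, so all right-hand sides lie in $[1,2]$ and are multiples of $1/M$, where $M=h^52^{\max\mathcal D}\le8h^5n^{c+2}\le m/2$. Multiplying them by $M$ makes them integers in $[1,m]$ and only rescales the solutions. ∎

Since $c$ is arbitrary, the same instances exclude every ratio that is polynomial in the number of variables, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 Conclusion

Under the assumptions stated above, the approximation threshold of MRFS with 0/1-coefficients is $\log_\beta(nL)$ for unbounded $L\le\exp(n^{1-\delta})$ and $\beta\ge1+1/\mathrm{poly}(n)$. A constant vector attains it, and no polynomial-time algorithm does asymptotically better even on almost feasible systems.

For bounded $L\ge2$ we have determined the threshold only within a factor $1+4/\ln L$. We also do not know whether $\mathrm P\ne\mathrm{NP}$ suffices for the whole range. Finally, the two algorithms of Proposition 2.1 exchange roles when $\ln L$ is close to $n$, and the exact behavior there remains open.
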